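# Prior-Free Static Auctions with Low Regret Buyers

Claude

*Autonomous unpublished manuscript*

## Abstract

The known mechanisms that extract the full surplus from mean-based buyers change their rules over time. We show that, with two or more buyers running standard learning algorithms, the rules never need to change.

For every $n\ge2$ and $\varepsilon>0$ we construct one anonymous sealed-bid auction with $\mathrm{poly}(n/\varepsilon)$ options. Repeated unchanged for $T$ rounds, it earns the optimal welfare minus $\varepsilon T$ with probability tending to one as $T\to\infty$, even when values in $[0,1]$ are chosen by an adaptive adversary. The guarantee holds for a class of mean-based buyers that includes Multiplicative Weights and the usual forms of Follow-the-Perturbed-Leader and Follow-the-Regularized-Leader, run on cumulative full-information rewards at standard learning rates. The auction pays subsidies of at most $\varepsilon$ per round, which can be avoided when values are bounded away from zero.

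A second static auction handles EXP3 buyers whose learning rates are within a known factor of each other. No static auction can have this guarantee against *all* mean-based algorithms, but changing the rules in the first $o(T)$ rounds suffices.

## 1 Introduction

A seller facing learning buyers can earn far more than Myerson's optimal auction. Braverman et al. [2018] extract almost the whole welfare from one mean-based buyer with stochastic values. Deng, Schneider and Sivan [2019] do so with adversarial values, and Cai et al. [2023] with several buyers whose values come from a common known distribution.

All three mechanisms follow a schedule. An option is generous for a while and becomes expensive once the buyer has learned to like it. This suggests that the buyers' weakness lies in the seller's freedom to change the rules, and that a seller who commits to one auction is again bound by Myerson's theorem. For a single buyer this is true.

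The prior-free mechanism of Deng et al. gives a reason to doubt it for several buyers. That mechanism uses neither a prior nor the history of play. Apart from the current choice, its only input is the time. If the buyers' own messages could supply the time, the seller would have nothing left to adjust.

We show that they can. We attach to a first-price auction a small side game in which learning moves around a circle, with all buyers synchronized. The buyers' current position on the circle replaces the seller's schedule.

**Full welfare from a static auction:** For $n\ge2$ buyers we give an anonymous auction with $O((n/\varepsilon)^{10})$ options that earns $\mathsf{Val}-\varepsilon T$ with high probability under adversarial values (Theorem 7). The buyers must be *responsive* (Definition 2), a condition met by the standard full-information mean-based algorithms. They may use different algorithms and learning rates, and the auction depends on neither these nor $T$.

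If values lie in $[h,1]$ with $h>0$, we obtain $(1-\varepsilon)\mathsf{Val}$ with nonnegative payments. Already for two i.i.d. buyers, this can exceed Myerson's revenue by a factor $\Omega(\log(1/h))$.

**Arbitrary allocation rules:** For responsive buyers, the construction extends to combinatorial auctions with finitely many bundles. It approximately implements any allocation rule, monotone or not, with nearly truthful bids and pay-your-bid payments (Theorem 8).

**Other learners, and the limits of static auctions:** A second static auction works for exponential weights with noisy scores and comparable learning rates, including EXP3 (Theorem 10). For arbitrary mean-based buyers, an initial phase of $o(T)$ rounds suffices if the seller knows a bound on their mean-based parameter (Theorem 11). Without such a phase, both a second buyer and some assumption beyond being mean-based are necessary (Theorem 12).

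All guarantees are asymptotic in $T$ for a fixed auction. The constants are large, and the auctions are not proposed for practical use.

### 1.1 Related Work

The closest results are the three full-surplus theorems above. From them we take the idea of continually moving buyers onto fresh options. To our knowledge, full surplus extraction by a time-invariant auction was not known for these learners, even with i.i.d. values from a known distribution. Kumar et al. [2024] and Zhao [2026] give learning algorithms that hold the seller to Myerson's revenue in natural classes of auctions. These algorithms operate on quantile representations of bidding strategies, and our results do not cover them.

Work on learning in a fixed auction has concentrated on standard formats [Feng et al., 2021, Kolumbus and Nisan, 2022, Ahunbay and Bichler, 2024]. With independent values, no-regret play approaches the Bayesian coarse correlated equilibria [Hartline et al., 2015]. Crémer and McLean [1988] extract the full surplus in equilibrium from a known correlation among values. We assume no such correlation.

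Cycling of learning dynamics goes back to Shapley [1964]; see also Gaunersdorfer and Hofbauer [1995]. Our side game resembles an example of Hart and Mas-Colell [2003] in which best responses rotate a disc. Kleinberg et al. [2011] show that cycles can give higher welfare than any Nash equilibrium, and Andrade et al. [2021] embed general flows in replicator dynamics. Zhang et al. [2023] steer learners to equilibria with payments from a mediator.

Three of our tools are standard: a small lottery that makes truthful reporting strictly optimal [Becker et al., 1964, Abreu and Matsushima, 1992], continuous-time limits of learning [Benaïm et al., 2005], and escape from unstable points through noise [Pemantle, 1990]. We prove the versions we need.

## 2 Model and Preliminaries

One item is sold in each of $T$ rounds. Buyer $i\in[n]$ has value $v_{i,t}\in[h,1]$ in round $t$, where $h\ge0$ is known and may be zero. An adversary chooses these values after seeing all earlier rounds. The benchmark is
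$$\mathsf{Val}=\sum_{t=1}^T\max_i v_{i,t}.$$

Throughout, $n$ and the auction are fixed and $T\to\infty$. *With high probability* (w.h.p.) means with probability $1-o(1)$. The letters $c,C$ denote positive constants that are independent of $T$ and may change from line to line.

### 2.1 Mechanism format

A *static mechanism* consists of a set of $K$ options and functions $a_i,p_i$ of the profile of chosen options. These give buyer $i$'s allocation probability and expected payment, with $\sum_i a_i\le1$. A null option $\bot$ always gives $a_i=p_i=0$. None of these objects depends on the round, the history or $T$. The revenue $\mathsf{Rev}$ is the sum of the $p_i$ over buyers and rounds.

### 2.2 No-regret learners

The *score* of option $o$ for value $v$ is its cumulative counterfactual reward,
$$\sigma_{i,t}(o;v)=\sum_{r<t}\big(v\,a_i(o,o_{-i,r})-p_i(o,o_{-i,r})\big).$$
As in Deng et al. [2019] and Cai et al. [2023], the sum runs over all earlier rounds. The *gap* of $o$ is the largest score minus the score of $o$, at the current value $v_{i,t}$.

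Given the history and current values, buyers draw their options independently from distributions $\pi_{i,t}$. We write $\mathbb E_t$ for expectation over these draws.

**Definition 1** (Braverman et al. [2018]). A buyer is *$\gamma$-mean-based* if every option with gap above $\gamma T$ has probability at most $\gamma$. She is *mean-based* if this holds with $\gamma=o(1)$.

This definition says nothing about small gaps. The usual algorithms do react to them, gradually and in the right direction.

**Definition 2.** A mean-based buyer is *responsive* if, for some $\gamma=o(1)$ and constant $c_0>0$, the following hold in every round $t\ge T^{1/4}$.

- **(R1)** If $\sigma(o)\ge\sigma(o')$, then $0\le\pi(o)-\pi(o')\le\gamma\,(\sigma(o)-\sigma(o'))$.
- **(R2)** If $o^*$ has the largest score, then $\pi(o^*)-\pi(o)\ge c_0\min\{1,\,T^{-3/5}\mathrm{gap}(o)\}$ for all $o$.

For buyers who only estimate their scores we use a different condition.

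**Definition 3.** The buyers use *$\Lambda$-comparable exponential weights* if there are $\eta,\gamma=o(1)$ with $\eta T\to\infty$ such that the following hold.

- Buyer $i$ with value $v$ explores uniformly with probability at most $\gamma$. Otherwise she picks $o$ with probability proportional to $\exp(\eta_i(v)\hat\sigma_{i,t}(o;v))$, where $\eta\le\eta_i(v)\le\Lambda\eta$.
- W.h.p., $|\hat\sigma_{i,t}(o;v)-\sigma_{i,t}(o;v)|\le\gamma(t+1/\eta)$ for all $i,t,o$ and all possible values $v$.

**Lemma 4.**

*(a) The following algorithms are responsive when run on the scores with learning rates between $T^{-3/5}$ and $o(1)$ for $t\ge T^{1/4}$, for example $\Theta(T^{-1/2})$ or $\Theta(t^{-1/2})$:*

- *Follow-the-Regularized-Leader with regularizer $\sum_o r(\pi(o))$, where $r\in C^2(0,1]$ and $\inf r''>0$. This includes Multiplicative Weights.*
- *Follow-the-Perturbed-Leader with fresh i.i.d. noise whose density is bounded, and is bounded away from zero on some interval.*

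*(b) Definition 3 holds for EXP3 with importance-weighted estimates of the scores, fixed rates in $[\eta,\Lambda\eta]$ where $\eta\to0$ and $\eta T\to\infty$, and exploration probability between $\eta$ and $o(1)$.*

*It also holds when values are drawn independently across buyers and rounds from fixed finite distributions, and each buyer runs a separate copy of EXP3 or Multiplicative Weights for each value. In that case $\eta_i(v)$ is the copy's rate times the probability of $v$.*

The proof is in Appendix C.

## 3 Static Mechanisms

We identify the plane with $\mathbb C$ and write $\langle\cdot,\cdot\rangle$ for the real inner product. Let $\omega=e^{\mathrm i\pi/4}$.

### 3.1 Warm-up: A Clock Made of Learners

Suppose each buyer submits a unit vector $z$, her *hand*, and receives a small reward for pointing $45^\circ$ ahead of the other hands. If the others' past hands sum to $Z$, the historically best hand is $\omega Z/|Z|$. With identical buyers and continuous time,
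$$Z'=\omega\frac{Z}{|Z|},\qquad\text{which is solved by}\qquad Z(t)=\frac t{\sqrt2}\,e^{\mathrm i(\ln t+\mathrm{const})}.$$
The hands therefore rotate forever, and any arc of length $\delta$ has been visited for only an $O(\delta)$ fraction of the past.

Now let each buyer also submit a bid and a *label* on the circle. Run a first-price auction, but honor the winning bid only if its label is close to the other buyers' hands. A buyer whose label follows the hands always qualifies.

The learner, however, evaluates *fixed* options, and each fixed label has rarely qualified. Shading the bid therefore looks almost worthless in hindsight. A very small reward for truthfulness outweighs it, and the buyer bids her value in a first-price auction.

It remains to show that the hands start moving, that different learners synchronize, and that the labels follow the hands whatever the values are.

### 3.2 Extracting Full Welfare for a Single Item

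Given $\varepsilon\in(0,1]$, let $\lambda=\varepsilon/(4n)$, choose $\kappa\in(0,\lambda/10]$, and set
$$\delta=\kappa\lambda/100,\qquad m=\lceil10^9/\delta^2\rceil .$$
Let $U$ be the set of $m$-th roots of unity, and let $\mathcal B=\{h,h+\delta,h+2\delta,\dots\}\cap[h,1]$. For a unit vector $\zeta$, define
$$k(\zeta)=\begin{cases}+1&\arg\zeta\in(-\delta,0],\\-1&\arg\zeta\in(0,\delta],\\0&\text{otherwise,}\end{cases}$$
and put $k(0)=0$.

**The mechanism $\mathcal M$.** A non-null option is a triple $(b,\ell,z)\in\mathcal B\times U\times U$, consisting of a bid, a label and a hand. A buyer who chooses $\bot$ has hand $0$. Buyer $i$ is *in step* if all other buyers participate and their hands are within angle $2\delta$ of $\ell_i$.

A participating buyer's allocation and payment are the sums of three parts.

| Part | Allocation probability | Payment |
|---|---|---|
| Sale | $x_i$ | $b_ix_i$ |
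| Lottery | $\lambda b_i$ | $\lambda b_i^2/2$ |
| Rebate | $0$ | $-\kappa\Big(2+\frac1{n-1}\sum_{j\ne i}\big[\langle z_i,\omega z_j\rangle+k(z_j/\ell_i)\big]\Big)$ |

Here $x_i=(1-n\lambda)/q$ if $i$ is in step and is one of $q$ highest bidders, and $x_i=0$ otherwise.

The mechanism is feasible and anonymous, and has $K=O(\delta^{-5})$ options. Each rebate lies in $[0,4\kappa]$, so $p_i\le b_ia_i$. If $\kappa\le\lambda h^2/10$, the lottery payment covers the rebate and $p_i\ge0$. For a fixed label and hand, allocation and payment increase with the bid, and utility strictly decreases with the bid once the bid is at least the value.

**Scores.** Define
$$Z_{i,t}=\sum_{r<t}z_{i,r},\qquad W_{i,t}=\frac1{n-1}\sum_{j\ne i}Z_{j,t},\qquad E_{i,t}(\ell)=\frac1{n-1}\sum_{r<t}\sum_{j\ne i}k(z_{j,r}/\ell).$$
Let $X_{i,t}(b,\ell)$ be the total sale allocation that $(b,\ell)$ would have received before round $t$. Then
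$$
\begin{aligned}
\sigma_{i,t}(b,\ell,z;v)={}&(t-1)\Big[\tfrac\lambda2\big(v^2-(v-b)^2\big)+2\kappa\Big]+(v-b)X_{i,t}(b,\ell)\\
&+\kappa E_{i,t}(\ell)+\kappa\langle z,\omega W_{i,t}\rangle .
\end{aligned}\tag{1}
$$
The hand appears only in the last term, which involves neither the value, the bid nor the label.

Let $b^*(v)$ be the largest bid not exceeding $v$. Taking this bid and the best hand in (1) shows that
$$\mathrm{gap}(\bot)\ge\kappa(t-1).\tag{2}$$

The analysis has a deterministic part and a probabilistic part. Consider a sequence of realized plays with horizons $T\to\infty$. Call it

- *settled* if, for some $\gamma'=o(1)$, in all but $\gamma'T$ rounds every buyer chooses an option with gap at most $\gamma'T$;
- *started* if, for some constant $c>0$, we have $\max_i|W_{i,t}|\ge ct-o(T)$ uniformly in $t\le T$.

Call a round *good* if every buyer participates, is in step, and bids within $\kappa$ of her value.

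**Lemma 5.** *In a settled and started sequence of plays, all but $o(T)$ rounds are good.*

**Lemma 6.** *If all buyers are responsive, play in $\mathcal M$ is started w.h.p.*

Here and below, "settled w.h.p." and "started w.h.p." mean that the defining bounds hold w.h.p. with deterministic constants and error terms.

Both lemmas are proved in Appendix A, using the average inner product of the vectors $Z_i$ as a potential. For Lemma 5, this potential grows almost as fast as the lengths of the vectors allow, which forces synchronization. For Lemma 6, it amplifies the buyers' own sampling noise.

**Theorem 7.** *For every $n\ge2$ and $\varepsilon\in(0,1]$ there is an anonymous static mechanism with $O((n/\varepsilon)^{10})$ options such that, for responsive buyers with adversarial values in $[0,1]$, w.h.p.*
$$\mathsf{Rev}\ge\mathsf{Val}-\varepsilon T .$$
*If values lie in $[h,1]$ with $h>0$, the same holds with nonnegative payments and $O((n/(\varepsilon h))^{10})$ options.*

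*Proof.* Use $\mathcal M$ with $\kappa=\lambda/10$ for the first claim and $\kappa=\lambda h^2/10$ for the second.

If the buyers are $\gamma$-mean-based, the expected number of rounds in which someone chooses a gap above $\gamma T$ is at most $nK\gamma T$. By Markov's inequality, play is settled w.h.p. with $\gamma'=\sqrt\gamma$. By Lemma 6 it is started w.h.p.

For each $T$, take a play that satisfies both bounds and has the fewest good rounds. Lemma 5, applied to this sequence, shows that w.h.p. only $o(T)$ rounds fail to be good.

Each rebate is at most $5\kappa$, so the revenue of a good round is at least
$$(1-n\lambda)\big(\max_iv_{i,t}-\kappa\big)-5n\kappa\ \ge\ \max_iv_{i,t}-\varepsilon/2 .$$
Every other round has revenue at least $-1$. Summing over rounds proves the theorem. $\square$

For $h>0$, replacing $\varepsilon$ by $\varepsilon h$ gives revenue $(1-\varepsilon)\mathsf{Val}$. For a comparison with equilibrium, let $h=2^{-N}$ and take two i.i.d. buyers with $\Pr[v\ge x]=h/x$ on the support $\{h,2h,4h,\dots,1\}$. Myerson's auction earns at most $2h$ per round, while the expected welfare is at least $Nh/2$.

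Theorem 7 also holds if buyers discard all options with $b>v$, with Definitions 1 and 2 applied to the remaining options. The proofs compare an option only with options that have the same bid or the bid $b^*(v)$. This is consistent with the upper bound of Braverman et al. [2018] for critical mechanisms, in which a message is a single bid.

### 3.3 Extracting Full Welfare for Combinatorial Values

Suppose each buyer receives one of $d$ bundles or nothing, and has an adversarial value vector in $[0,1]^d$. Assume that any bundle can be given to any one buyer alone, and that withdrawing a buyer's bundle preserves feasibility. Let $F$ be any map from bid profiles to distributions over feasible assignments.

**Theorem 8.** *For every such $F$, every $n\ge2$ and every $\varepsilon\in(0,1]$, there is a finite static mechanism with the following property. Against responsive buyers, w.h.p. in all but $o(T)$ rounds, every bid vector is within $\varepsilon$ of the true values and $F$ is executed with probability at least $1-\varepsilon$ at pay-your-bid prices. Rebates total at most $\varepsilon$ per round.*

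*If $F$ maximizes reported welfare, then w.h.p. $\mathsf{Rev}\ge(1-\varepsilon)\mathsf{Val}-\varepsilon T$, where $\mathsf{Val}$ is the total optimal welfare.*

The proof is in Appendix A.3.

## 4 Other Mean-Based Buyers

Responsiveness was used only to start the clock. We now give two other ways to start it.

In both, buyer $j$ emits a *signal* $y_j\in\mathbb C$ with $|y_j|\le R$, for a constant $R\ge1$. The rebate term $\langle z_i,\omega z_j\rangle$ becomes $\langle z_i,\omega y_j\rangle/R$, and $Z_{i,t}$ becomes the sum of buyer $i$'s past signals. Put
$$\xi=\frac{\kappa}{10^5R^2},\qquad \Psi_t=\frac1{n(n-1)}\sum_{i\ne j}\langle Z_{i,t},Z_{j,t}\rangle .$$

- **The flagged mechanism** is static. A non-null option has an extra bit $g\in\{0,1\}$, the *flag*. Its signal is $y=z+(R-1)g$, and it earns an extra rebate $\xi(1-g)$. The null option has signal $0$.
- **The nudged mechanism** has $R=1$. All signals equal $1$ before some round $t_0=o(T)$, and equal the hands from then on.

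In both variants, rebates lie in $[0,5\kappa]$ and (2) holds. The proof of Lemma 5 covers both. The proof of Theorem 7 therefore applies as soon as play is settled and started w.h.p. The next lemma, proved in Appendix B, gives a way to check the second condition.

**Lemma 9.** *In either variant, let $t_0\to\infty$ with $t_0=o(T)$. Suppose that w.h.p. both of the following hold:*

1. *$\Psi_{t_0}\ge t_0^2/2$.*
2. *In every round $t\ge t_0$, each buyer puts total probability at most $\frac1{8(R+1)}$ on options with gap at least $\xi(t-1)$.*

*Then play is started w.h.p.*

### 4.1 Bandit feedback

Raising the flag is strictly dominated, but it costs so little that learners take a long time to stop. Until they do, the flags push all the vectors $Z_i$ in one direction.

**Theorem 10.** *For every constant $\Lambda$, the conclusions of Theorem 7 hold for buyers who use $\Lambda$-comparable exponential weights. The mechanism is static. Its payments depend on $\Lambda$, but not on $\eta$ or $T$.*

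*Proof.* Round $\Lambda$ up to an integer. Use the flagged mechanism with $R=15D\Lambda+1$, where the integer $D\ge2$ satisfies
$$Ke^{-D/2}\le\frac1{16(R+1)}.$$
Such a $D$ exists because $K$ does not depend on $R$. Set
$$t_1=\lceil1/(\xi\Lambda\eta)\rceil,\qquad t_0=D\Lambda t_1 .$$
Both tend to infinity and are $o(T)$. We work on the event that the estimates satisfy Definition 3.

For $t\le t_1$, estimation errors change each exponent by $o(1)$. A flagged option trails its unflagged twin by $\xi(t-1)\le1/(\Lambda\eta)$, so it has at least $e^{-1}-o(1)$ times the twin's weight. At least $m^2$ options have nonnegative score, so $\bot$ has probability at most $m^{-2}+o(1)$. Each buyer therefore raises the flag with probability at least $1/4$.

The number of flags minus the sum of these conditional probabilities is a martingale with variance at most $t_1$. So w.h.p. each buyer raises the flag at least $t_1/5$ times. Then
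$$\operatorname{Re}Z_{i,t_0}\ge(R-1)t_1/5-t_0=2t_0,\qquad|\operatorname{Im}Z_{i,t_0}|\le t_0,$$
which gives $\Psi_{t_0}\ge3t_0^2$.

For $t\ge t_0\ge D/(\xi\eta)$, estimation errors are $o(t)$. An option with gap at least $\xi(t-1)$ has estimated gap at least $\xi t/2$. The total probability of such options is at most $Ke^{-D/2}+\gamma$. By Lemma 9, play is started w.h.p.

Finally, for every fixed $a>0$, options with gap above $aT$ have total probability at most $Ke^{-\eta aT/2}+\gamma=o(1)$. Letting $a\to0$ slowly and applying Markov's inequality shows that play is settled w.h.p. $\square$

### 4.2 Arbitrary mean-based buyers

**Theorem 11.** *Let the buyers be $\gamma$-mean-based with $\gamma=o(1)$. Choose $t_0=o(T)$ with $t_0/(1+\gamma T)\to\infty$. Then the nudged mechanism, whose rules are constant from round $t_0$ on, obtains $\mathsf{Rev}\ge\mathsf{Val}-\varepsilon T$ w.h.p.*

*Proof.* Play is settled w.h.p., as in Theorem 7. We have $\Psi_{t_0}=(t_0-1)^2$. For large $T$ and $t\ge t_0$, we have $\xi(t-1)>\gamma T$, so the options in the second condition of Lemma 9 have total probability at most $K\gamma$. Play is therefore started w.h.p. $\square$

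The initial phase cannot be removed for this class. Let $\mathsf{Mye}$ be the optimal one-round revenue of a Bayesian incentive compatible, interim individually rational auction [Myerson, 1981].

**Theorem 12.** *Fix a static mechanism, and let values be drawn independently across buyers and rounds from fixed finite distributions.*

*(a) If $n=1$, every mean-based buyer pays at most $\mathsf{Mye}\cdot T+o(T)$ in expectation.*

*(b) For every $n$, there are mean-based buyers against whom the expected revenue is at most $\mathsf{Mye}\cdot T+o(T)$.*

*Proof.* (a) Each score is $t-1$ times a fixed utility. The buyer therefore chooses a utility-maximizing option in all but $o(T)$ rounds in expectation. Assigning to each value its most expensive utility-maximizing option is incentive compatible and individually rational, so it earns at most $\mathsf{Mye}$.

(b) The one-round game is finite, so it has a mixed Bayes–Nash equilibrium. By the revelation principle and the presence of $\bot$, this equilibrium earns at most $\mathsf{Mye}$.

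Let each buyer play her equilibrium strategy as long as all her scores are within $T^{2/3}$ of their expectations under equilibrium play. If this ever fails, she switches permanently to Multiplicative Weights on her scores, with rate $T^{-1/2}$. Before switching she uses only options with gap at most $2T^{2/3}$, so she is mean-based. By Hoeffding's inequality and a union bound, w.h.p. nobody switches. $\square$

## 5 Conclusion

Committing to one anonymous auction holds a seller to the monopoly revenue against one mean-based buyer. Against two or more buyers running standard mean-based algorithms, she can make the same commitment and still collect nearly the whole welfare, without a prior or knowledge of the horizon.

Three questions remain. How few options does a static auction need? How large must $T$ be? And can a static auction substantially beat Myerson's revenue when each message is a single bid, with allocation and payment monotone in it?

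## References

- D. Abreu and H. Matsushima. Virtual implementation in iteratively undominated strategies: complete information. *Econometrica*, 1992.
- M. Ş. Ahunbay and M. Bichler. On the uniqueness of Bayesian coarse correlated equilibria in standard first-price and all-pay auctions. arXiv:2401.01185, 2024.
- G. Andrade, R. Frongillo and G. Piliouras. Learning in matrix games can be arbitrarily complex. *COLT*, 2021.
- G. Becker, M. DeGroot and J. Marschak. Measuring utility by a single-response sequential method. *Behavioral Science*, 1964.
- M. Benaïm, J. Hofbauer and S. Sorin. Stochastic approximations and differential inclusions. *SIAM J. Control Optim.*, 2005.
- M. Braverman, J. Mao, J. Schneider and S. M. Weinberg. Selling to a no-regret buyer. *EC*, 2018.
- L. Cai, S. M. Weinberg, E. Wildenhain and S. Zhang. Selling to multiple no-regret buyers. arXiv:2307.04175, 2023.
- J. Crémer and R. McLean. Full extraction of the surplus in Bayesian and dominant strategy auctions. *Econometrica*, 1988.
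- Y. Deng, J. Schneider and B. Sivan. Prior-free dynamic auctions with low regret buyers. *NeurIPS*, 2019.
- Z. Feng, G. Guruganesh, C. Liaw, A. Mehta and A. Sethi. Convergence analysis of no-regret bidding algorithms in repeated auctions. *AAAI*, 2021.
- A. Gaunersdorfer and J. Hofbauer. Fictitious play, Shapley polygons, and the replicator equation. *Games Econ. Behav.*, 1995.
- S. Hart and A. Mas-Colell. Uncoupled dynamics do not lead to Nash equilibrium. *Amer. Econ. Rev.*, 2003.
- J. Hartline, V. Syrgkanis and É. Tardos. No-regret learning in Bayesian games. *NeurIPS*, 2015.
- R. Kleinberg, K. Ligett, G. Piliouras and É. Tardos. Beyond the Nash equilibrium barrier. *ICS*, 2011.
- Y. Kolumbus and N. Nisan. Auctions between regret-minimizing agents. *WWW*, 2022.
- R. Kumar, J. Schneider and B. Sivan. Strategically-robust learning algorithms for bidding in first-price auctions. *EC*, 2024.
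- R. Myerson. Optimal auction design. *Math. Oper. Res.*, 1981.
- R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 1990.
- L. Shapley. Some topics in two-person games. In *Advances in Game Theory*, 1964.
- B. H. Zhang et al. Steering no-regret learners to a desired equilibrium. arXiv:2306.05221, 2023.
- J. Zhao. From no-regret to strategically robust learning in repeated auctions. arXiv:2601.03853, 2026.

# Appendix

## A Appendix for Static Mechanisms

We use the notation of Section 4, with $y=z$ and $R=1$ for $\mathcal M$. Let
$$S=\frac1n\sum_iZ_i=\frac1n\sum_iW_i,\qquad L=\frac1n\sum_i|W_i| .$$
Since $\Psi=\frac1n\sum_i\langle Z_i,W_i\rangle$ and $Z_i-S=-(n-1)(W_i-S)$, we have
$$\Psi=|S|^2-\frac{n-1}n\sum_i|W_i-S|^2\ \le\ |S|^2\ \le\ L^2.\tag{3}$$
Expanding the definition of $\Psi$ gives
$$\Psi_{t+1}-\Psi_t=\frac2n\sum_i\langle y_{i,t},W_{i,t}\rangle+\frac1{n(n-1)}\sum_{i\ne j}\langle y_{i,t},y_{j,t}\rangle.\tag{4}$$
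Put $\chi=1/\sqrt2$, $\rho=2\pi/m$ and $\alpha=10\sqrt\rho$. Our parameters satisfy $\delta<10^{-4}$ and $\alpha\le\delta/1000$.

### A.1 Proof of Lemma 5

It suffices to show that every subsequence has a further subsequence on which the conclusion holds. Signals are bounded, so by Arzelà–Ascoli we may assume that $Z_{i,\lfloor\tau T\rfloor+1}/T$ converges uniformly on $[0,1]$ to a Lipschitz function $Z_i(\tau)$ with $Z_i(0)=0$. Define $W_i(\tau)$, $S(\tau)$, $L(\tau)$ and $\Psi(\tau)$ from these limits. They satisfy (3).

Call a round *ordinary* if all chosen options have gap at most $\gamma'T$. Fix any $\tau_0>0$. For large $T$, in every ordinary round $t\ge\tau_0T$, nobody chooses $\bot$, by (2). In the variants, nobody raises a flag, since a flagged option has gap at least $\xi(t-1)$, and the nudge is over. In these rounds, signals therefore equal hands and have length one. As $\tau_0$ is arbitrary, each $Z_i$ is $1$-Lipschitz.

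We will show that for large $T$ every ordinary round $t\ge\tau_0T$ is good. This implies the lemma.

**Step 1: The hands synchronize and rotate.** By (1), a hand at angle more than $\rho$ from $\omega W_{i,t}$ trails the best hand by at least
$$(\kappa/R)\,|W_{i,t}|\,\big(\cos(\rho/2)-\cos\rho\big).$$
When $|W_{i,t}|=\Omega(T)$, such a hand is not chosen in an ordinary round.

Put $u_i=W_i/|W_i|$ where $W_i(\tau)\ne0$, and $u_i=\omega^{-1}Z_i'$ where $W_i(\tau)=0$. Passing to the limit gives, almost everywhere,
$$Z_i'=\omega u_i+e_i,\qquad |u_i|\le1,\quad|e_i|\le\rho .$$
Also $|W_i|'=\langle u_i,W_i'\rangle$ almost everywhere. On the zero set of $W_i$ this holds because both derivatives vanish almost everywhere there.

The identity $\langle u,\omega\tilde u\rangle+\langle\tilde u,\omega u\rangle=2\chi\langle u,\tilde u\rangle$ now yields
$$L'=\frac1{n(n-1)}\sum_{i\ne j}\langle u_i,\omega u_j+e_j\rangle\le\chi+\rho,$$
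$$\Psi'=\frac2n\sum_i\langle Z_i',W_i\rangle\ge2(\chi-\rho)L .$$
Because play is started, $L(\tau)>0$ for all $\tau>0$, and hence $\Psi(\tau)>0$. By (3), $(\sqrt\Psi)'\ge\chi-\rho$. Integrating,
$$(\chi-\rho)\tau\le\sqrt\Psi\le|S|\le L\le(\chi+\rho)\tau.\tag{5}$$

By (3) and (5), $|W_i-S|^2\le2(|S|^2-\Psi)\le8\chi\rho\tau^2$. So each $W_i$ is within angle $4\sqrt\rho$ of $S$.

Let $\theta(\tau)$ be a continuous argument of $\omega S(\tau)$ on $(0,1]$. Then $|S'-e^{\mathrm i\theta}|\le5\sqrt\rho$. Since $\theta'=\operatorname{Im}(S'/S)$, the quantity $|S|\theta'$ is within $5\sqrt\rho$ of $\chi$. With (5), this gives
$$1-\alpha\le\tau\,\theta'(\tau)\le1+\alpha\quad\text{almost everywhere.}\tag{6}$$
Moreover, for every fixed $\tau_0>0$ and large $T$,
$$\text{in each ordinary round }t\ge\tau_0T,\text{ all hands are within angle }\alpha\text{ of }\theta(t/T).\tag{7}$$

**Step 2: The history of each label.** Fix $\tau=t/T\ge\tau_0$. The *lag* of an earlier time $r\in(0,\tau]$ is $x=\theta(\tau)-\theta(r)$. By (6),
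$$\tau e^{-x/(1-\alpha)}\le r\le\tau e^{-x/(1+\alpha)} .$$
The map $r\mapsto x$ sends Lebesgue measure to a measure on $[0,\infty)$ with density $1/\theta'(r)$, which lies between $r/(1+\alpha)$ and $r/(1-\alpha)$.

Reduce lags modulo $2\pi$, and let $f$ be the resulting density, extended periodically. Lags above $2\pi$ contribute less than $0.002\,\tau$ to it. Hence, almost everywhere,
$$|f(x)-\tau e^{-x}|\le\tau/100\qquad(0\le x<2\pi).\tag{8}$$
Thus $f$ is close to a decreasing function, except for a large upward jump at lag zero. The kernel $k$ detects this jump.

In the estimates below, the non-ordinary rounds and an arbitrarily short initial segment contribute $o(T)$, uniformly in $t$.

By (7), a fixed label can be in step only when $\theta$ is within $2\delta+\alpha$ of it. By (8), for large $T$ and all $b,\ell$,
$$0\le X_{i,t}(b,\ell)\le1.01(4\delta+2\alpha)t+o(T)\le5\delta(t-1).\tag{9}$$

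Write a label as $\ell=e^{\mathrm i(\theta(\tau)-x_0)}$. Replacing a past hand by $e^{\mathrm i\theta(r)}$ changes $k$ only within angle $\alpha$ of its three jumps, whose sizes are $1,2,1$. Therefore
$$\left|\frac{E_{i,t}(\ell)}T-\Big(\int_{x_0}^{x_0+\delta}f-\int_{x_0-\delta}^{x_0}f\Big)\right|\le9\alpha\tau+o(1).$$

Call $\ell$ *far* if $x_0\in[\delta,2\pi-\delta]$. For a far label, both intervals lie in $[0,2\pi]$, where $e^{-x}$ is decreasing. So (8) gives $E_{i,t}(\ell)\le0.03\,\delta t$.

Some label $\ell^*$ has $x_0\in[0,\rho]$. For it, the first integral is at least $0.98\,\delta\tau$ and the second is at most $0.02\,\delta\tau$. So $E_{i,t}(\ell^*)\ge0.95\,\delta t$. In particular,
$$E_{i,t}(\ell^*)-E_{i,t}(\ell)\ge\delta(t-1)/2\qquad\text{for every far }\ell.\tag{10}$$

**Step 3: Bids and labels.** Suppose buyer $i$ has value $v$ and chooses $(b,\ell,z)$ in an ordinary round $t\ge\tau_0T$. Put $\Delta=|v-b|$. Since $0\le v-b^*(v)\le\delta$, equations (1) and (9) give, for any label $\ell'$,
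$$\sigma(b,\ell,z)-\sigma(b^*(v),\ell',z)\le(t-1)\,\phi(\Delta)+\kappa\big(E_{i,t}(\ell)-E_{i,t}(\ell')\big),\tag{11}$$
where
$$\phi(\Delta)=-\tfrac\lambda2\Delta^2+5\delta\Delta+\tfrac\lambda2\delta^2 .$$

If $\Delta>\kappa=100\delta/\lambda$, then $\phi(\Delta)\le-44\kappa\delta$. Taking $\ell'=\ell$ shows that the chosen option has gap $\Omega(T)$, a contradiction. Hence $\Delta\le\kappa$.

For every $\Delta$ we have $\phi(\Delta)\le13\delta^2/\lambda=0.13\,\kappa\delta$. If $\ell$ were far, then (10) and (11) with $\ell'=\ell^*$ would give a gap of at least $0.37\,\kappa\delta(t-1)$, again a contradiction.

So $\ell$ is within angle $\delta$ of $\theta(t/T)$. By (7) it is within $2\delta$ of every other buyer's hand, and buyer $i$ is in step. The round is good. $\square$

### A.2 Proof of Lemma 6

Let $s=T^{3/5}$ and $t_*=\lceil T^{1/4}\rceil$. We consider rounds $t\ge t_*$, and write
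$$\mu_i=\mathbb E_t[z_{i,t}],\qquad w_t=\max_i|W_{i,t}| .$$

**Step 1: The expected hand.** We claim that
$$\langle\mu_i,W_i\rangle\ge\tfrac12|\mu_i||W_i|,\qquad c\,\frac{|W_i|}{s+|W_i|}\le|\mu_i|\le C\gamma|W_i|,\qquad\mathbb E_t|z_i|^2\ge\tfrac12.\tag{12}$$

By (2), $\bot$ does not have the largest score. So (R1) gives $\pi(\bot)\le1/2$, which is the last claim. If $W_i=0$, then (1) and (R1) make all hands equally likely, and $\mu_i=0$.

Otherwise, order the hands $z^{(1)},\dots,z^{(m)}$ by increasing angle from $\omega W_i$. For each pair $(b,\ell)$, the corresponding options have probabilities $q_1\ge\dots\ge q_m$, by (R1). Let $A_j=z^{(1)}+\dots+z^{(j)}$. Since $A_m=0$, summation by parts gives
$$\sum_jq_jz^{(j)}=\sum_{j<m}(q_j-q_{j+1})A_j .$$
For $j<m$, the first $j$ hands are consecutive roots of unity whose midpoint is within angle $\rho$ of $\omega W_i$. So $A_j$ points within angle $\rho$ of $\omega W_i$, and
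$$|A_j|=\frac{\sin(j\pi/m)}{\sin(\pi/m)}\in[1,m].$$

Summing over $(b,\ell)$ shows that $\mu_i$ lies in the cone of half-angle $\rho$ around $\omega W_i$. This proves the first claim. It also gives
$$\cos\rho\sum_{b,\ell}(q_1-q_m)\le|\mu_i|\le m\sum_{b,\ell}(q_1-q_m).$$
The scores of the first and last hands differ by between $\kappa|W_i|$ and $2\kappa|W_i|$. The upper bound in (12) now follows from (R1). The lower bound follows from (R2), applied to the pair $(b,\ell)$ of a best option.

**Step 2: A potential with positive drift.** Let $G=\sum_i|\mu_i||W_i|$. By (12),
$$G\ge\frac{cw^2}{s+w},\qquad\sum_i|\mu_i|^2\le C\gamma G .$$
The buyers draw independently, so (4) gives, for large $T$,
$$\mathbb E_t[\Psi_{t+1}-\Psi_t]\ge\frac Gn-\sum_i|\mu_i|^2\ge\frac G{2n}.$$

This bound vanishes at the origin, so we add a term that records sampling noise. From $Z_i=\sum_jW_j-(n-1)W_i$ we get $|Z_i|\le2nw$. Hence
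$$\mathbb E_t\big[|Z_{1,t+1}|^2-|Z_{1,t}|^2\big]\ge\tfrac12-4n|\mu_1|w\ge\tfrac12-C\sqrt s\,G .$$
For the last inequality, if $w\ge s$ use $|\mu_1|\le1$ and $w\le CG$. If $w<s$ use $|\mu_1|\le\sqrt G$ and $w\le C\sqrt{sG}$.

For a small enough constant $c_1>0$, define
$$Q_t=\Psi_t+\frac{c_1}{\sqrt s}|Z_{1,t}|^2,\qquad J_t=\frac{w_t^2}{s+w_t}+\frac1{\sqrt s}.$$
Then
$$\mathbb E_t[Q_{t+1}-Q_t]\ge cJ_t,\qquad|Q_{t+1}-Q_t|\le C(w_t+1),\qquad|Q_t|\le Cw_t^2.\tag{13}$$

**Step 3: The drift dominates the noise.** With $r$ ranging over $t_*\le r<t$, put
$$I_t=\sum_rJ_r,\qquad V_t=\sum_r(w_r+1)^2,\qquad w_t^*=\max_rw_r .$$
Let $M_t$ be the martingale part of $Q_t-Q_{t_*}$. By (13) and Hoeffding's lemma, $\exp(-aM_t-Ca^2V_t)$ is a supermartingale for every $a>0$. The maximal inequality gives, for each $x>0$,
$$\Pr\big[\exists t:\ V_t\le x,\ M_t<-C\sqrt{x\log T}\,\big]\le1/T .$$
Take a union bound over the $O(\log T)$ powers of two up to $2T^3$. Since $|Q_{t_*}|\le C\sqrt T$, w.h.p. for all $t>t_*$,
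$$Q_t\ge cI_t-C\sqrt T-C\sqrt{V_t\log T}.\tag{14}$$

We next bound $V_t$ in terms of $I_t$. The definition of $J_r$ gives $V_t\le2(s+w_t^*)I_t$.

Also $w_t^*\le s+C\sqrt{I_t}$. To see this, suppose $w_t^*\ge s$. The sequence $w_r$ moves by at most $1$ per round, and $w_{t_*}\le s/4$. Before reaching $w_t^*$, it therefore spends at least $\lfloor w_t^*/2\rfloor$ rounds at or above $w_t^*/2$. Each of these rounds adds at least $w_t^*/6$ to $I_t$.

Thus $V_t\le C(s+\sqrt{I_t})I_t$. When $I_t\ge s\log^2T$, both error terms in (14) are $o(I_t)$. On the event (14), the bound $|Q_t|\le Cw_t^2$ then gives
$$w_t^2\ge cI_t\quad\text{and}\quad I_{t+1}-I_t\ge\frac{cI_t}{s+\sqrt{I_t}}\qquad\text{whenever }I_t\ge s\log^2T.\tag{15}$$

**Step 4: Growth.** Since $J_t\ge s^{-1/2}$, the sum $I_t$ reaches $s\log^2T$ within $O(T^{9/10}\log^2T)$ rounds. By (15), it then grows by a factor $1+c/s$ per round until it exceeds $s^2$. This takes $O(s\log T)$ further rounds.

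From then on, $I_{t+1}\ge I_t+c\sqrt{I_t}$, so $\sqrt{I_t}$ increases by at least a constant in every round. By (15), $w_t\ge ct-o(T)$ for all $t$. $\square$

### A.3 Proof of Theorem 8

Take $\kappa=\lambda/10$, $\lambda'=\lambda/d$ and $\delta=\kappa\lambda'/100$, and define $m$ from $\delta$ as before. Bids lie on the $\delta$-grid of $[0,1]^d$. Labels, hands and rebates are as in $\mathcal M$.

The lottery gives buyer $i$ bundle $j$ with probability $\lambda'b_{ij}$ and charges $\lambda'\|b_i\|_2^2/2$. These events are taken to be disjoint, and have total probability at most $n\lambda$. On a disjoint event of probability $1-n\lambda$, the sale runs $F$, treating absent buyers as bidding zero. It withdraws the bundles of buyers who are absent or not in step, and charges the others their bids for what they receive.

In (1), the lottery term becomes $\frac{\lambda'}2(\|v\|_2^2-\|v-b\|_2^2)$. The sale term becomes $(v-b)\cdot X$, where $X$ is a nonnegative vector that does not depend on the buyer's own hand. Lemma 6 and Steps 1 and 2 of Lemma 5 are unchanged, with (9) now bounding $\|X\|_1$.

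In Step 3, let $b^*(v)$ round each coordinate down, and let $\Delta=\|v-b\|_2$. Then (11) holds with
$$\phi(\Delta)=-\tfrac{\lambda'}2\Delta^2+5\delta\Delta+\tfrac\lambda2\delta^2 .$$
This function still satisfies $\phi\le0.13\,\kappa\delta$ everywhere, and $\phi(\Delta)\le-44\kappa\delta$ for $\Delta>\kappa$. So w.h.p. all but $o(T)$ rounds are good.

If $F$ maximizes reported welfare, a good round with optimal welfare $\mathrm{OPT}$ earns at least $(1-n\lambda)(\mathrm{OPT}-n\kappa)-4n\kappa$. Summing over rounds gives the revenue bound. $\square$

## B Proof of Lemma 9

We first show that, on the event in the hypothesis, for all $t\ge t_0$,
$$\mathbb E_t\langle y_{i,t},W_{i,t}\rangle\ge|W_{i,t}|/2-t/100.\tag{16}$$
If $|W_{i,t}|<t/(200R)$, this follows from $|y_{i,t}|\le R$.

Otherwise, call an option *wrong* if it is null, is flagged, or has a hand at angle more than $0.1$ from $\omega W_{i,t}$. Every wrong option has gap at least $\xi(t-1)$. For the third kind this holds because
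$$(\kappa/R)\,|W_{i,t}|\,(\cos\rho-\cos0.1)\ge\frac{\kappa t}{5\cdot10^4R^2}.$$
Every other option has $\langle y,W_{i,t}\rangle\ge\cos(\pi/4+0.1)|W_{i,t}|\ge0.63|W_{i,t}|$. The wrong options have total probability $q\le\frac1{8(R+1)}$, so the expectation is at least $(0.63-(R+1)q)|W_{i,t}|$. This proves (16).

Let $M_t$ be the martingale part of $\Psi_t-\Psi_{t_0}$. Its increments are $O(t)$, so Kolmogorov's inequality gives
$$\Pr\Big[\max_{t\le2u}|M_t|>u^2/100\Big]=O(1/u).$$
Summing over $u=2^jt_0$ shows that w.h.p. $|M_t|\le t^2/100$ for all $t\ge t_0$.

We now prove by induction that $\Psi_t\ge t^2/16$ for $t\ge t_0$. Suppose this holds for $t_0\le r<t$. By (3), $L_r\ge r/4$. By (4) and (16), the drift of $\Psi$ in round $r$ is at least
$$r/4-r/50-R^2\ge(2r+1)/10,$$
once $t_0$ is large. Hence
$$\Psi_t\ge\frac{t_0^2}2+\frac{t^2-t_0^2}{10}-\frac{t^2}{100}\ge\frac{t^2}{16}.$$
By (3), $\max_i|W_{i,t}|\ge t/4$ for all $t\ge t_0$, so play is started. $\square$

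## C Proof of Lemma 4

In part (a), write $\eta$ for the current learning rate. Before round $T^{1/4}$ all gaps are $o(T)$, so the mean-based condition imposes nothing there.

**Follow-the-Regularized-Leader.** The buyer maximizes $\sum_o[\eta\sigma(o)\pi(o)-r(\pi(o))]$ over distributions $\pi$. The optimality conditions give $\pi(o)=\psi(\eta\sigma(o)-\nu)$ for some $\nu$, where $\psi$ is the inverse of $r'$, extended by zero to the left. The function $\psi$ is nondecreasing and Lipschitz, which gives (R1).

For (R2), note that $\pi(o^*)\ge1/K$. If $\pi(o)\le1/(2K)$, the claim is immediate. Otherwise $r'(\pi(o^*))-r'(\pi(o))=\eta\,\mathrm{gap}(o)$, and the claim follows because $r''$ is bounded on $[1/(2K),1]$.

Finally, $\pi(o)\ge x>0$ implies $\eta\,\mathrm{gap}(o)\le r'(1)-r'(x)$. Options with gap above $T^{4/5}$ therefore have probability $o(1)$, and the buyer is mean-based.

**Follow-the-Perturbed-Leader.** The buyer maximizes $\eta\sigma(o)+N_o$ for i.i.d. noises $N_o$. Suppose $x=\eta(\sigma(o)-\sigma(o'))\ge0$. Raising the score of $o'$ to that of $o$ makes their probabilities equal. It can only lower $\pi(o)$ and raise $\pi(o')$. It changes the winner only if $N_{o'}$ falls in an interval of length $x$ determined by the other noises. So $0\le\pi(o)-\pi(o')\le Cx$, which is (R1).

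If $o$ has the largest score, this change moves the win from $o$ to $o'$ whenever $N_{o'}$ is the largest noise, $N_o$ is the second largest, and they differ by less than $x$. That event has probability at least $c\min\{1,x\}$, which gives (R2).

Also $\pi(o')\le\Pr[N_{o'}-N_o\ge x]$, which tends to zero as $x\to\infty$. So the buyer is mean-based.

**EXP3.** After choosing $o$ and observing $(a_i,p_i)$, the buyer adds $(va_i-p_i)/\pi_{i,t}(o)$ to $\hat\sigma(o;v)$ for every $v$. The errors $\hat\sigma-\sigma$ are affine in $v$, so it suffices to control $v=0$ and $v=1$. This leaves finitely many martingales, whose increments have conditional variance at most $C/\pi_{i,t}(o)$.

Fix $a\in(0,1)$ and $A\ge1$. Up to time $A/\eta$, and until some error exceeds $a/\eta$, all exponents are $O(A)$. All probabilities are then bounded below by a constant depending on $A$. Kolmogorov's inequality for the stopped martingales shows that an error exceeds $a/\eta$ by time $A/\eta$ with probability $O_{a,A}(\eta)=o(1)$.

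For later times, use $\pi_{i,t}(o)\ge\eta/K$. An error exceeds $au$ by time $2u$ with probability at most $C/(a^2\eta u)$. Summing over $u=2^jA/\eta$ gives $C/(a^2A)$.

Let $T\to\infty$ and then $A\to\infty$. For each fixed $a$, all errors are at most $a(t+1/\eta)$ w.h.p. Letting $a\to0$ slowly gives Definition 3.

**Separate copies.** Let $\hat\sigma(o;v)$ be the total recorded by the copy for $v$, divided by the probability of $v$. Given the past, the buyer's current value is independent of the other buyers' current options. So $\hat\sigma-\sigma$ is again a martingale.

Its conditional variance is $O(1)$ for Multiplicative Weights. For EXP3 it is at most $C$ divided by the probability that the copy assigns to $o$. There are finitely many values, so the preceding argument applies. $\square$
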